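# A short convergence proof for corrected infeasible proximal bundle methods in pseudoconvex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang, Meng and Yang stated a convergence theorem for infeasible proximal bundle methods applied to nonsmooth $f^\circ$-pseudoconvex multi-objective problems. Two one-dimensional examples show that it is false as printed. We make two corrections: a subgradient with negative linearization error is rescaled, and the constraint qualification is replaced by Slater's condition. Under the original hypotheses of bounded candidate points and convergent penalty parameters, and with a positive initial convexification parameter, all three conclusions then hold for arbitrary $f^\circ$-pseudoconvex functions. Rescaling is unnecessary if the convexification parameter is bounded and stays uniformly above its minimal value. The proof is elementary and treats the penalized and unpenalized methods together.

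**Keywords** Multi-objective optimization · Bundle method · Pseudoconvexity

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

This paper concerns the problem

$$\text{(MOP)}\qquad \min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad c(x)\le 0,$$

where $f_1,\dots,f_p,c:\mathbb R^n\to\mathbb R$ are locally Lipschitz and may be neither smooth nor convex.

Bundle methods for (MOP) combine the objectives and the constraint in an improvement function [6, 11]. Pang, Meng and Yang [12] proposed two such methods that may start at an infeasible point, the IMPB method and its penalized version, the PIMPB method. These build on the infeasible methods of [15, 16] and the convexified cuts of [4]. The main result [12, Theorem 3.5] makes three assertions for $f^\circ$-pseudoconvex data:

1. The limit point minimizes the limiting improvement function.
2. If it is infeasible and the penalty is large, it minimizes $c$.
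3. If it is feasible, it is a weak Pareto solution.

This theorem cannot be proved as printed, because it is false. Its proof takes the cutting-plane model to be a minorant of the improvement function, which need not hold, and Example 1 below violates the first and third assertions. Example 2 shows that the constraint qualification is also too weak.

The closest analyses we know that avoid the minorant property are those of Hare, Sagastizábal and Solodov [5] and, with constraints, Lv, Pang and Meng [10]. The approach of [5] keeps the convexification parameter a fixed amount above its minimal value and assumes that it stays bounded. It shows that aggregate errors and subgradients vanish, and then passes to the limit in convex combinations of subgradients. For (MOP), a sufficient optimality theorem would still be needed. Other analyses require convexity [3, 9], weak convexity [8], or lower- or upper-$C^1$ functions [2].

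Our aim is a shorter proof that keeps the whole function class of [12] and all three conclusions. If a point can be improved, one fixed step makes every cut uniformly negative at all nearby centers. The predicted decrease is then bounded away from zero near that point, which is impossible at an accumulation point. The argument needs no dual problem, no limits of subgradients or multipliers, and no optimality theorem for (MOP). It also covers the IMPB method, which is treated separately in [12, Theorems 3.2 and 3.3].

As in [12], we assume bounded candidate points and convergent penalty parameters. The third conclusion uses Slater's condition. For the original cuts we need the above condition from [5]. A one-line rescaling, which changes nothing for convex functions, makes that condition automatic when the initial convexification parameter is positive.

Several ingredients are known. Excluding accumulation points by a locally uniform decrease is Polak's principle [14]. Bounding the proximal gap by a short step towards a better point is standard in the convex case [3]. The two null-step inequalities are classical [7]; see also [9, Lemmas 2 and 3]. Multiples of gradients serve as cuts for generalized convex functions in Plastria [13] and Westerlund and Pörn [17], and the projection argument in Lemma 3.1 is in the spirit of [13].

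Section 2 collects definitions. Section 3 states the methods and proves convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

Write $f_0=c$, $c^+=\max\{c,0\}$ and $C=\{x: c(x)\le0\}$.

**Definition 2.1** [1] The Clarke directional derivative and subdifferential of a locally Lipschitz function $f$ are

$$f^\circ(x;q)=\limsup_{y\to x,\ \tau\downarrow0}\frac{f(y+\tau q)-f(y)}{\tau},\qquad \partial f(x)=\{g:\langle g,q\rangle\le f^\circ(x;q)\ \text{for all } q\}.$$

**Definition 2.2** [11] A locally Lipschitz function $f$ is *$f^\circ$-pseudoconvex* if $f(z)<f(y)$ implies $f^\circ(y;z-y)<0$.

We use three immediate consequences. First, subgradients are bounded on bounded sets. Second, an $f^\circ$-pseudoconvex function satisfies

$$f(z)<f(y),\ \ g\in\partial f(y)\quad\Longrightarrow\quad\langle g,z-y\rangle<0.\tag{2.1}$$

Third, if $f^\circ(\bar x;q)<-\sigma$, there is $r>0$ such that

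$$f(y+\tau q)\le f(y)-\sigma\tau,\quad\text{and hence}\quad\langle g,q\rangle\le-\sigma,\tag{2.2}$$

whenever $\|y-\bar x\|<r$, $0<\tau<r$ and $g\in\partial f(y)$.

**Definition 2.3** A point $\bar x\in C$ is a (global) *weak Pareto solution* if no $z\in C$ satisfies $f_i(z)<f_i(\bar x)$ for all $i=1,\dots,p$. *Slater's condition* holds if $c(\hat z)<0$ for some $\hat z$.

**Definition 2.4** The active index set at $x$ is

$$I(x)=\begin{cases}\{0\},&c(x)>0,\\ \{0,1,\dots,p\},&c(x)=0,\\ \{1,\dots,p\},&c(x)<0.\end{cases}$$

We call $x$ *improvable* if some $z\in\mathbb R^n$ satisfies $f_i(z)<f_i(x)$ for all $i\in I(x)$.

We keep the boundedness assumption of [12], in the form used in Lemmas 3.1 and 3.6 of that paper.

**Assumption 2.1** The candidate points $y^l$ generated by the method form a bounded sequence.

## 3 Infeasible multi-objective proximal bundle methods

### 3.1 The methods

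Iteration $l$ has points $y^0,\dots,y^l$, subgradients $g_{ij}\in\partial f_i(y^j)$, and a stability center $x^l$ that is one of these points. For penalty parameters $0\le t_l\le1$ and $s_l\ge t_l$, the improvement function is

$$H_l(y)=\max_{1\le i\le p}\{f_i(y)-f_i(x^l)-s_lc^+(x^l),\ c(y)-t_lc^+(x^l)\}.$$

Put $a_0^l=\max\{-c(x^l),0\}$ and $a_i^l=(1+s_l-t_l)c^+(x^l)$ for $i\ge1$. Since $H_l(x^l)=(1-t_l)c^+(x^l)$, we have

$$H_l(y)-H_l(x^l)=\max_{0\le i\le p}\{f_i(y)-f_i(x^l)-a_i^l\}.\tag{3.1}$$

For an $f^\circ$-pseudoconvex function $f$, the *rescaling* of $g\in\partial f(y)$ at a center $x$ is

$$\xi=\begin{cases}g,&\text{if } f(x)-f(y)\ge\langle g,x-y\rangle,\\[1mm] \dfrac{f(x)-f(y)}{\langle g,x-y\rangle}\,g,&\text{otherwise.}\end{cases}\tag{3.2}$$

By (2.1), the denominator in the second case is not zero. Thus a tangent plane passing above $(x,f(x))$ is turned about $(y,f(y))$ until it passes through that point.

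Let $\xi_{ij}^l$ be either always $g_{ij}$ (*original slopes*, as in [12]) or always its rescaling at $x^l$ (*rescaled slopes*). Set

$$\Delta_j^l=y^j-x^l,\qquad e_{ij}^l=f_i(x^l)-f_i(y^j)+\langle\xi_{ij}^l,\Delta_j^l\rangle,\qquad \alpha_{ij}^l=a_i^l+e_{ij}^l+\frac{\eta_l}2\|\Delta_j^l\|^2,$$

where $\eta_l$ is the convexification parameter. For a bundle $B_l$ of pairs $(i,j)$, the cuts and the model are

$$\ell_{ij}^l(d)=-\alpha_{ij}^l+\langle\xi_{ij}^l+\eta_l\Delta_j^l,d\rangle,\qquad\varphi_l(d)=\max_{(i,j)\in B_l}\ell_{ij}^l(d).$$

With original slopes, $\varphi_l(d)=\check H_l(x^l+d)-H_l(x^l)$, where $\check H_l$ is the model (3.14) of [12]. For either kind of slope, substitution gives

$$\ell_{ij}^l(\Delta_j^l)=f_i(y^j)-f_i(x^l)-a_i^l+\frac{\eta_l}2\|\Delta_j^l\|^2.\tag{3.3}$$

Let $\eta_l^{\min}$ be the least $\eta\ge0$ such that $e_{ij}^l+\frac\eta2\|\Delta_j^l\|^2\ge0$ for all $(i,j)\in B_l$.

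**The PIMPB and IMPB methods**

**Step 0** (Initialization) Choose any $x^0=y^0$, together with $m\in(0,1)$, $\eta_0\ge0$, $0<u_0\le u_{\max}$ and $s_0,t_0$. Let $B_0=\{(i,0):0\le i\le p\}$. In IMPB, $s_l=t_l=0$ throughout.

**Step 1** (Candidate point) Let $d_l$ minimize $\varphi_l(d)+\frac{u_l}2\|d\|^2$. Put $y^{l+1}=x^l+d_l$ and $\delta_l=-\varphi_l(d_l)$. The predicted decrease is $\hat\delta_l=\delta_l$ in PIMPB and $\hat\delta_l=\delta_l+\frac{\eta_l}2\|d_l\|^2$ in IMPB.

**Step 2** (Stopping test) Stop if $\hat\delta_l=0$.

**Step 3** (Descent test) Make a *serious step*, $x^{l+1}=y^{l+1}$, if

$$\begin{cases}\max_{i\ge1}\{f_i(y^{l+1})-f_i(x^l)\}\le-m\hat\delta_l\ \text{ and }\ c(y^{l+1})\le0,&\text{when }c(x^l)\le0,\\ c(y^{l+1})\le c(x^l)-m\hat\delta_l,&\text{when }c(x^l)>0.\end{cases}\tag{3.4}$$

Otherwise make a *null step*, $x^{l+1}=x^l$.

**Step 4** (Bundle) Let $B_{l+1}$ contain, for every $i$, the pairs belonging to $y^{l+1}$ and to $x^{l+1}$. By the optimality of $d_l$, the affine function

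$$\psi_l(d)=\varphi_l(d_l)-u_l\langle d_l,d-d_l\rangle$$

is a convex combination of cuts active at $d_l$. After a null step, keep the pairs of these cuts too.

**Step 5** (Parameters) Choose $s_{l+1},t_{l+1}$, then $\eta_{l+1}\ge\max\{\eta_l,\eta_{l+1}^{\min}\}$ and $0<u_{l+1}\le u_{\max}$, with $u_{l+1}\ge u_l$ after a null step. Increase $l$ and return to Step 1.

Three comments relate this description to [12].

(i) The last sentence of Step 4 makes explicit the retention of the aggregate cut, which is used in the proof of [12, Lemma 3.6].

(ii) The IMPB method of [12] prescribes no $u_{\max}$. It multiplies $u_l$ by a fixed factor greater than one when some $f_i(y^{l+1})-f_i(x^l)$ exceeds a threshold $M_0>0$. This rule fits Step 5. Indeed, let $\Lambda$ be a Lipschitz constant for all $f_i$ on an open ball containing the candidate points. A cut at the center with $a_i^l=0$ gives $-\Lambda\|d_l\|\le\varphi_l(d_l)\le-\frac{u_l}2\|d_l\|^2$. Hence $\|d_l\|\le2\Lambda/u_l$, and $u_l$ grows only while $u_l<2\Lambda^2/M_0$.

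(iii) The rule of [12] for the convexification parameter is, with $\Gamma_0>1$,

$$\eta_{l+1}=\eta_l\ \text{ if }\eta_{l+1}^{\min}\le\eta_l,\qquad\eta_{l+1}=\Gamma_0\eta_{l+1}^{\min}\ \text{ otherwise.}\tag{3.5}$$

Our proof uses the condition, taken from [5], that

$$\eta_l^{\min}+\gamma\le\eta_l\le\bar\eta\quad\text{for all }l\text{ and some constants }\gamma>0,\ \bar\eta<\infty.\tag{3.6}$$

With rescaled slopes every $e_{ij}^l$ is nonnegative, so $\eta_l^{\min}=0$. Rule (3.5) then keeps $\eta_l=\eta_0$, and *(3.6) holds automatically if $\eta_0>0$*.

### 3.2 Convergence

The first lemma shows that rescaled slopes share the two properties of subgradients that we need.

**Lemma 3.1** *Let $f$ be $f^\circ$-pseudoconvex, let $g\in\partial f(y)$, and let $\xi$ be $g$ or its rescaling at $x$.*

*(i) The vectors $\xi$ are bounded when $x$ and $y$ range over a bounded set.*

*(ii) If $f^\circ(\bar x;q)<-\sigma<0$, then $\langle\xi,q\rangle\le-\sigma$ for all $x,y$ close enough to $\bar x$.*

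*Proof* For $\xi=g$, see Section 2. Otherwise $\xi=\theta g$, where $\theta$ is the quotient in (3.2).

Suppose that $f(x)<f(y)$. Then $f(x)-f(y)<\langle g,x-y\rangle<0$, so $\theta>1$, and (ii) follows from (2.2). Let $z$ be the projection of $x$ onto the hyperplane $\langle g,\cdot-y\rangle=0$. Then $\|z-x\|\le\|y-x\|$, and $f(z)\ge f(y)$ by (2.1). Therefore

$$\|\xi\|=\frac{f(y)-f(x)}{\|z-x\|}\le\frac{f(z)-f(x)}{\|z-x\|},$$

and (i) follows because $f$ is Lipschitz on bounded sets.

Suppose that $f(x)\ge f(y)$. Then $\langle g,x-y\rangle>0$ and $0\le\theta<1$, which gives (i). For (ii), take $r$ from (2.2). If $x,y$ are close to $\bar x$, then $\tau_0=(f(x)-f(y))/\sigma<r$. For $\tau_0<\tau<r$, (2.2) gives $f(x+\tau q)<f(y)$, so $\langle g,x-y\rangle+\tau\langle g,q\rangle<0$ by (2.1). Let $\tau\downarrow\tau_0$ and multiply by $\sigma/\langle g,x-y\rangle$ to obtain $\sigma+\langle\xi,q\rangle\le0$. □

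In the next two lemmas, $f_0,\dots,f_p$ are $f^\circ$-pseudoconvex, and Assumption 2.1 and (3.6) hold. By Lemma 3.1(i), the gradients of all cuts have norm at most some $L>0$. Put

$$v_l=-\min_d\Big\{\varphi_l(d)+\frac{u_l}2\|d\|^2\Big\}.$$

Since $\varphi_l(0)\le0$, we have $0\le v_l\le\delta_l\le\hat\delta_l$.

**Lemma 3.2** *If $\bar x$ is improvable, there are $\varepsilon>0$ and a neighbourhood $U$ of $\bar x$ such that $\delta_l\ge\varepsilon$ whenever $x^l\in U$.*

*Proof* Take $z$ as in Definition 2.4 and put $q=z-\bar x$. By pseudoconvexity, there is $\sigma>0$ with $f_i^\circ(\bar x;q)<-2\sigma$ for all $i\in I(\bar x)$. By (3.6),

$$\alpha_{ij}^l\ge a_i^l+\frac\gamma2\|\Delta_j^l\|^2.$$

If $i\notin I(\bar x)$, then $a_i^l\ge|c(\bar x)|/2>0$ for $x^l$ near $\bar x$. So for a small $\beta>0$ and a small neighbourhood $U$, every cut with $x^l\in U$ and $\alpha_{ij}^l<\beta$ has $i\in I(\bar x)$ and $\|\Delta_j^l\|\le\sqrt{2\beta/\gamma}$. After shrinking $\beta$ and $U$, Lemma 3.1(ii) gives for all these cuts

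$$\langle\xi_{ij}^l+\eta_l\Delta_j^l,q\rangle\le-2\sigma+\bar\eta\sqrt{2\beta/\gamma}\,\|q\|\le-\sigma.$$

At $d=\tau q$ with $\tau>0$, these cuts are at most $-\sigma\tau$, and all other cuts are at most $-\beta+\tau L\|q\|$. Hence, for every sufficiently small $\tau>0$,

$$\varphi_l(\tau q)\le-\sigma\tau\quad\text{for all }l\text{ with }x^l\in U.\tag{3.7}$$

Fix such a $\tau$ for which $\varepsilon:=\sigma\tau-\frac12u_{\max}\tau^2\|q\|^2>0$. Then $\delta_l\ge v_l\ge\varepsilon$ whenever $x^l\in U$. □

**Lemma 3.3** *If $\{s_l\}$ and $\{t_l\}$ converge, no accumulation point of $\{x^l\}$ is improvable.*

*Proof* Suppose that an accumulation point $\bar x$ is improvable, and take $\varepsilon$ and $U$ from Lemma 3.2.

*Infinitely many serious steps.* If some center is feasible, so are all later ones, and we put $h=f_1$. Otherwise put $h=c$. By (3.4), $h(x^l)$ is eventually nonincreasing, so it converges to $h(\bar x)$. Every center is eventually left by a serious step, so infinitely many serious steps start in $U$. All but finitely many of them lower $h$ by at least $m\varepsilon$, a contradiction.

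*Finitely many serious steps.* For all large $l$ we have $x^l=\bar x$, $\delta_l\ge\varepsilon$ and $u_{l+1}\ge u_l\ge u$, for some $u>0$. Put $\rho_l=\|d_{l+1}-d_l\|$.

The center is fixed and $\eta_l,s_l,t_l$ converge. Therefore the retained cuts change by $o(1)$ from one iteration to the next, uniformly over the cuts and over bounded sets of $d$. By Step 4 and the definition of $\psi_l$,

$$-v_{l+1}\ge\psi_l(d_{l+1})+\frac{u_l}2\|d_{l+1}\|^2-o(1)=-v_l+\frac{u_l}2\rho_l^2-o(1).\tag{3.8}$$

Since (3.4) fails, some $i$ satisfies $f_i(y^{l+1})-f_i(\bar x)-a_i^{l+1}>-m\hat\delta_l$. Indeed, the left side is $c(y^{l+1})-c^+(\bar x)$ for $i=0$, and $a_i^{l+1}=0$ for $i\ge1$ if $\bar x$ is feasible. Apply (3.3) to the new cut $(i,l+1)$. As $\eta_{l+1}\ge\eta_l$, we obtain $\varphi_{l+1}(d_l)\ge-m\delta_l$ in both methods. Since $\varphi_{l+1}$ is $L$-Lipschitz,

$$\delta_{l+1}\le m\delta_l+L\rho_l\le\delta_l-(1-m)\varepsilon+L\rho_l.\tag{3.9}$$

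Let $K=L^2/((1-m)\varepsilon u)$, so that $L\rho-\frac12Ku\rho^2\le\frac12(1-m)\varepsilon$ for every $\rho$. Then (3.8) and (3.9) give

$$\delta_{l+1}+Kv_{l+1}\le\delta_l+Kv_l-\tfrac12(1-m)\varepsilon+o(1).$$

This is impossible for a nonnegative sequence. □

We can now prove the corrected form of [12, Theorem 3.5].

**Theorem 3.1** *Let $f_1,\dots,f_p,c$ be $f^\circ$-pseudoconvex. Consider an infinite run of PIMPB or IMPB that satisfies Assumption 2.1, with $s_l\to\bar s$ and $t_l\to\bar t$. Suppose that either*

*(a) the slopes are rescaled and $\eta_l$ follows (3.5) with $\eta_0>0$, or*

*(b) the slopes are the original ones and (3.6) holds.*

*Then every accumulation point $\bar x$ of $\{x^l\}$ has the following properties.*

*(i) For all $y\in\mathbb R^n$,*

$$(1-\bar t)c^+(\bar x)\le\max_{1\le i\le p}\{f_i(y)-f_i(\bar x)-\bar sc^+(\bar x),\ c(y)-\bar tc^+(\bar x)\}.$$

*(ii) If $c(\bar x)>0$, then $\bar x$ minimizes $c$ over $\mathbb R^n$, whatever the value of $\bar s$.*

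*(iii) If Slater's condition holds, then $\bar x$ is feasible and is a weak Pareto solution of (MOP).*

*Proof* Condition (3.6) holds in both cases. By Lemma 3.3, for every $y$ there is $i\in I(\bar x)$ with $f_i(y)\ge f_i(\bar x)$.

(i) If $i=0$, then $c(y)\ge c(\bar x)=c^+(\bar x)$, and the constraint term gives the inequality. If $i\ge1$, then $c^+(\bar x)=0$, and the $i$th objective term gives it.

(ii) Here $I(\bar x)=\{0\}$, so $c(y)\ge c(\bar x)$ for every $y$.

(iii) Let $c(\hat z)<0$. By (ii), $\bar x$ is feasible. Suppose that $z\in C$ satisfies $f_i(z)<f_i(\bar x)$ for all $i\ge1$. If $c(z)=0$, then $c^\circ(z;\hat z-z)<0$, so a small move towards $\hat z$ makes $c$ negative and preserves these strict inequalities. We may therefore assume that $c(z)<0$. Then $\bar x$ is improvable, a contradiction. □

**Remark 3.1** If the method stops, then $\delta_l=0$, so the last center is not improvable by Lemma 3.2. It therefore satisfies (i)–(iii), with the last penalty parameters in place of $\bar s,\bar t$.

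**Remark 3.2** The proof in [12] relies on the boundedness of $\eta_l$ and on $\check H_l\le H_l$. On runs where both are true, the margin $\gamma$ in (b) is not needed. It was used only to derive (3.7), which then follows directly from (3.1), from (2.2) for $i\in I(\bar x)$, and from the lower bound on $a_i^l$ for $i\notin I(\bar x)$.

## 4 Examples

Both examples have $n=p=1$, keep all cuts, and apply to PIMPB and IMPB with any constant admissible penalty parameters. Repeating the objective gives examples for every $p$.

**Example 1** (The original cuts can fail.) Let $c\equiv-5$ and

$$f_1(x)=\begin{cases}\max\{-4x-3,\,-x\},&x\le0,\\ 3|x-1|-3,&x\ge0.\end{cases}$$

All subgradients are negative for $x<1$ and positive for $x>1$. Hence $f_1$ is $f^\circ$-pseudoconvex and the only solution is $1$. Moreover, $f_1$ is coercive and every point is strictly feasible.

Use the original slopes and rule (3.5), with $x^0=-1$, $g_{10}=-4$, $m=\frac12$, $u_l=4$ and $\eta_0=8$. Then $y^1=0$, $\delta_0=4$, and the step is null. Take $g_{11}=-3\in\partial f_1(0)$.

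We claim that every $y^j$ with $j\ne1$ lies in $[-1,-\frac12)$. Assume this for $j\le l$, where $l\ge1$, and write $x=x^l$. Since $f_1$ is convex on $(-\infty,0]$, the only negative error is $e_{11}^l=2x$. Thus $\eta_l^{\min}=4/|x|<8$ and $\eta_l=8$. At $y=x+d$, the cut $(1,j)$ equals

$$\big[f_1(y^j)+g_{1j}(y-y^j)-4(y-y^j)^2\big]+4d^2-f_1(x),$$

and the constraint cuts are at most $4d^2-5$.

At $y=-\frac12$ the bracket equals $\frac12$ for $j=1$, and by convexity it is less than $f_1(-\frac12)=\frac12$ for $j\ne1$. So only the cut $(1,1)$ is active there, and its slope $8|x|-3$ is positive. At $y=x$ only objective cuts taken at the center are active, and their slopes are negative. Convexity of the subproblem gives $x<y^{l+1}<-\frac12$ and $\delta_l>0$, which proves the claim.

The run is therefore infinite and bounded, and its centers converge monotonically to some $\bar x\le-\frac12$. Conclusions (i) and (iii) of [12, Theorem 3.5] both fail, as the point $y=1$ shows.

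No other choice of $\eta_l\ge\eta_l^{\min}$ avoids failure. For a center $x\in[-1,0)$ we have $\eta_l\ge4/|x|$. The cut $(1,1)$ then has slope at least $1$, and its value at $y=0$ is at least $|x|>0$. Since $\varphi_l(d_l)\le0$, all centers remain in $[-1,0)$. This includes the rule $\eta_{l+1}=\max\{\eta_l,\eta_{l+1}^{\min}+1\}$. Hence neither inequality of (3.6) can be dropped in case (b). Rescaling removes the obstruction by replacing $g_{11}=-3$ with $-1$.

**Example 2** (The original constraint qualification is too weak.) The qualification in [12] requires every $d$ with $\langle g,d\rangle\le0$ for all $g\in\partial c(x)$ to be tangent to $C$ at $x$. Let

$$f_1(x)=4x,\qquad c(x)=\max\{x^2-1,0\}.$$

The qualification holds throughout $C=[-1,1]$, and the only solution is $-1$. The data are convex, so rescaling has no effect. From any $x^0\in(-1,1)$ and for any $\eta_0$, the constraint cut is identically zero, and the method stops at once.

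Infinite runs can fail too. Take $x^0=2$, $m=\frac12$, $u_l=2$ and rule (3.5) with $\eta_0=0$, a value that [12] does not exclude. The first step is null, with $y^1=0$. Afterwards, at each center $x\in(1,2]$, the model is $\max\{2xd,-c(x)\}$ for $d\le0$ and is positive for $d>0$. Hence

$$d_l=-\frac{c(x)}{2x},\qquad \delta_l=c(x),\qquad c(y^{l+1})=d_l^2\le \frac{c(x)}4.$$

Each of these steps is serious, with $x^{l+1}=\frac12(x^l+1/x^l)$. The centers converge to the feasible point $1$, which is not a solution.

## 5 Conclusion

The convergence theorem of [12] needs a safeguard on the cuts and a stronger constraint qualification. With rescaled slopes, a positive convexification parameter and Slater's condition, its three conclusions hold for all $f^\circ$-pseudoconvex data, provided the candidate points are bounded and the penalty parameters converge. They hold at every accumulation point and need no threshold on the penalty. The proof rests on one observation: near an improvable point, a single step is a uniform descent step for all cuts.
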